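# Predicted Trajectories for Longitudinal Functional Data: A Counterexample and the Exact Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Staicu (2015) predict a subject's future curve by expanding it in the eigenbasis of a marginal covariance and predicting each coefficient separately. They conjecture that the prediction converges pointwise to the corresponding infinite series. We disprove the conjecture and find the exact smoothness that guarantees convergence of the series. For curves that are mean-square Hölder of order $\alpha$ in both arguments, with a positive continuous density of visit times, the series converges in every model if and only if $\alpha>1/\sqrt2$. At or below this value there is a Gaussian model with continuous paths whose predicted curve at the end of the study is almost surely unbounded. Above it the conjecture holds, provided that each fixed term is estimated consistently and the truncation levels grow slowly enough. We also obtain the threshold, and the exact worst-case order of the truncation error in $L^p$ for $2\le p\le\infty$, for images, unequal smoothness, and visit densities that vanish polynomially at the end of the study. If the density vanishes there to infinite order, the conjecture fails even for an infinitely differentiable covariance.

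## 1 Introduction

In a longitudinal functional study, a curve or an image is recorded at each of a subject's visits; see Greven et al. (2010) and Chen and Müller (2012). A central task is to predict the whole curve at a later visit. Park and Staicu (2015), henceforth PS, write the centered response at visit time $T_j$ as
$$Y_j(s)=X(s,T_j)+\epsilon_j(s),\qquad X(s,T)=\sum_k\xi_k(T)\phi_k(s),\tag{1}$$
where the $\phi_k$ are the eigenfunctions of the covariance averaged over visit times. They predict each $\xi_k(T)$ from the observed $k$th coefficients alone, by the method of Yao et al. (2005), and add up the results. Treating the components separately keeps the method simple and fast.

Conjecture 1 of PS states that this prediction converges, at every $(s,T)$, to the series formed from the population predictors. (Numbering refers to the arXiv version.) PS give an argument for coefficients that are uncorrelated over $k$. In general, the marginal basis removes correlation only at equal times, and only on average over time.

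Related work is mainly of two kinds. The first concerns the marginal basis. Chen et al. (2017) study its near-optimality in integrated squared error. Lynch and Chen (2018) and Zapata et al. (2022) introduce separability conditions that rule out the correlation at issue here. In geostatistics, Zhang and Cai (2015) compare separate and joint prediction for a fixed number of variables. The second kind concerns pointwise convergence of eigenexpansions. Steinwart (2019) and Takhanov (2023) give convergence rates for Karhunen–Loève and Mercer series, and Jeong and Townsend (2024) show that the expansion of a continuous indefinite kernel can diverge. These results do not cover the series of PS, in which every term is conditioned on different data. We know of no earlier proof or disproof of the conjecture.

Suppose that $s\in[0,1]^d$, that the mean-square smoothness is $\alpha$ in $s$ and $\beta$ in $T$, and that the visit density is continuous and of order $(1-T)^\kappa$. We show that the series converges pointwise in every such model if and only if
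$$\frac{2\alpha}{d}-\frac{d}{2\alpha}>\frac{1+\kappa}{2\beta}.\tag{2}$$
For $\alpha=\beta$ and $\kappa=0$, the threshold is $1/\sqrt2$ for curves and $\sqrt{3/2}$ for two-dimensional images. If $\alpha\le d/2$, no value of $\beta$ suffices. When (2) fails, including at equality, we construct a Gaussian model whose predicted curve at $T=1$ is almost surely essentially unbounded. When (2) holds, the same construction shows that our bound on the truncation error is of exact order.

The mechanism is as follows. At the observed visits, $N$ coefficients share a random term that is independent of the future curve. Each separate predictor mistakes part of this term for signal. The $N$ mistakes then add up at one location, with a standard deviation of order $\sqrt N$ times the size of the curve being predicted.

Section 2 describes the model and the conjecture. Section 3 constructs the finite blocks from which the examples are made. Section 4 states the results, and Section 5 discusses them. The theorems are proved in the Appendix.

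## 2 Modeling and predicting longitudinal functional data

We consider one subject and omit the subject index. Let $\mathcal S=[0,1]^d$ and $T\in[0,1]$. In (1), $X$ and the iid errors $\epsilon_1,\dots,\epsilon_m$ are independent, centered, measurable and mean-square continuous. The number of visits $m\ge1$ is fixed. The visit times $\mathbf T=(T_1,\dots,T_m)$ are independent of these processes. Each $T_j$ has density $g$, and their joint law is otherwise arbitrary. We write $\|\cdot\|_p$ for the norm of $L^p(\mathcal S)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathcal S)$, and $\|U\|_\Omega=(EU^2)^{1/2}$.

The marginal covariances are
$$\Sigma(s,s')=\int E\{X(s,T)X(s',T)\}g(T)\,dT,\qquad \Xi(s,s')=\Sigma(s,s')+E\{\epsilon_1(s)\epsilon_1(s')\}.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Xi$, with continuous orthonormal eigenfunctions $\phi_k$. Put $\xi_k(T)=\langle X(\cdot,T),\phi_k\rangle$ and $e_{jk}=\langle\epsilon_j,\phi_k\rangle$. Let $G_k$ be the covariance of $\xi_k$, and let $\xi_k=\sum_l\zeta_{kl}\psi_{kl}$ be its Karhunen–Loève expansion in $L^2[0,1]$.

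Let $\mathcal F_k$ be the $\sigma$-field generated by $\mathbf T$ and the observed coefficients $\xi_k(T_j)+e_{jk}$, $j\le m$. The population predictors are $\widetilde\zeta_{kl}=E(\zeta_{kl}\mid\mathcal F_k)$ and $\widetilde\xi_k(T)=E\{\xi_k(T)\mid\mathcal F_k\}=\sum_l\widetilde\zeta_{kl}\psi_{kl}(T)$. Define
$$\widetilde Y_{K,\mathbf L}(s,T)=\sum_{k\le K}\sum_{l\le L_k}\widetilde\zeta_{kl}\psi_{kl}(T)\phi_k(s),\qquad \widetilde Y_K(s,T)=\sum_{k\le K}\widetilde\xi_k(T)\phi_k(s).$$
Since $\sum_kE\widetilde\xi_k(T)^2\le E\|X(\cdot,T)\|_2^2$, the curves $\widetilde Y_K(\cdot,T)$ always have a limit $\widetilde Y(\cdot,T)$ in $L^2(\mathcal S)$. We call it the predicted curve.

Let $\widehat Y$ be $\widetilde Y_{K,\mathbf L}$ with all components estimated from $n$ subjects. The conjecture is that, for every $(s,T)$,
$$\widehat Y(s,T)\xrightarrow{p}\sum_{k=1}^\infty\sum_{l=1}^\infty\widetilde\zeta_{kl}\psi_{kl}(T)\phi_k(s)\qquad\text{as }n,K,L_k\to\infty.\tag{3}$$

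Call a model *regular* if $g$ is continuous, $X$ and $\epsilon_j$ are Gaussian with continuous paths, and each of $\Sigma,\Xi,G_1,G_2,\dots$ has infinitely many positive eigenvalues, all simple. By Fernique's theorem, $\sup|X|$ then has finite moments of all orders. A regular model therefore satisfies assumptions (A1.)–(A8.) of PS, with (A6.) read as a moment condition on $\sup|X|$. PS also describe (A6.) as almost sure boundedness by a constant, which is incompatible with their Gaussian assumption. Section 4.3 covers that reading too.

## 3 Construction of model components

We build a Gaussian model with $N$ components, called a *block*. Its parameters are two sizes $M<N$ in $\{4^d,4^{2d},\dots\}$, a width $h\in(0,1/4]$, a variance level $\Lambda>0$, factors $\rho,\rho'\in(0,1]$, and a noise level $\tau\in[0,1]$. Constants in this section do not depend on these parameters. We assume that $g$ is continuous on $[0,1]$ and positive on $[0,1)$, and write $\bar g(h)=\int_{1-h}^1g$.

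### 3.1 Step 1: Marginal basis

We begin with localized trigonometric polynomials, in the manner of periodic wavelets (Meyer, 1992). For $q=N^{1/d}$, put
$$F(x)=q^{-1/2}\sum_{|l|<q}\cos\Big(\frac{\pi l}{2q}\Big)e^{2\pi\mathrm ilx},\qquad F_u(x)=\sqrt2\cos(4\pi qx)F(x-u/q),\quad u=0,\dots,q-1.$$
The squared Fourier coefficients of $F$ sum to $1/q$ over each residue class modulo $q$. Hence the translates $F(\cdot-u/q)$ are orthonormal on $[0,1]$. So are the $F_u$, because $2\cos^2(4\pi qx)=1+\cos(8\pi qx)$ and a product of two translates has degree less than $2q$. The frequencies of $F_u$ have absolute values in $(q,3q)$.

We have $F(0)\ge\sqrt q$, since each cosine in the sum is at least its square. The second differences of the cosine sequence, extended by zero, have absolute sum $O(1/q)$. Summing by parts twice, and using $|F|\le2\sqrt q$, gives $|F(x)|\le C\sqrt q\,(1+q|x|)^{-2}$ for $|x|\le1/2$.

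Let $\mathcal W_N$ be the set of the $N$ $d$-fold tensor products of the $F_u$, and let $f_N^*=F_0^{\otimes d}$. Families of different sizes are orthogonal, since their frequencies are disjoint. For every multi-index $\mathbf i$,
$$\sum_{f\in\mathcal W_N}|\partial^{\mathbf i}f(s)|\le C_{\mathbf i}N^{1/2+|\mathbf i|/d},\qquad f_N^*(0)\ge\sqrt N,\qquad\|f_N^*\|_1\le CN^{-1/2}.\tag{4}$$
The bound on derivatives follows from the case $\mathbf i=0$ by applying Bernstein's inequality to the sums $\sum\pm f$.

Index the components by the binary vector space $V=\mathbb F_2^{\log_2N}$, whose dimension is even, and let $\chi_x(k)=(-1)^{x\cdot k}$. Fix $V_0\subset V\setminus\{0\}$ with $M$ elements. Let $\{f_x:x\in V_0\}$ enumerate $\mathcal W_M$. Let the remaining $f_x$ be distinct members of $\mathcal W_N$, with $f_0=f_N^*$. Define the orthonormal functions
$$\phi_k=N^{-1/2}\sum_{x\in V}\chi_x(k)f_x,\qquad\text{so that}\qquad\sum_{k\in V}\phi_k=\sqrt Nf_N^*.\tag{5}$$

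### 3.2 Step 2: Functions of the visit time

Fix a smooth function $\theta_0$ with values in $[0,1]$, equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. Put $\theta(T)=\Theta\,\theta_0\{(1-T)/h\}$, with $\Theta>0$ chosen so that $\int\theta^2g=1$. Then
$$\bar g(h/4)\le\Theta^{-2}\le\bar g(h).\tag{6}$$

We use two layouts for the rest of the time axis. In the first, $\mathcal A=[0,1/2]$ and $\vartheta$ is a fixed smooth function supported in $(1/2,3/4)$. In the second, $\mathcal A=[1/2,1-h]$ and $\vartheta$ is a fixed smooth function supported in $(0,1/2)$. In both, $\int\vartheta^2g=1$, and $\pi_0=\int_{\mathcal A}g\ge c_0$ for a constant $c_0>0$.

Divide $\mathcal A$ into $N$ intervals of equal $g$-mass, indexed by $x\in V$. Each has length at least $\ell=\pi_0/(N\sup g)$. On interval $x$, take a smooth cutoff with values in $[0,1]$ and support in the interior. Choose it equal to one except within $\ell/4$ of the endpoints, with $i$th derivative $O(N^i)$. The part at distance at least $\ell/4$ from the endpoints carries at least half of the interval's mass. Let $H$ be the union of these central parts.

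Multiply each cutoff by a constant to obtain $b_x$ with $\int b_x^2g=1/N$. The square of this constant lies in $[1,2/c_0]$. Hence $\sum_xb_x^2\ge1$ on $H$.

Finally, let $\omega(k)=(-1)^{k_1k_2+k_3k_4+\cdots}$, a bent function in the sense of Rothaus (1976). Summing over one pair of coordinates at a time gives
$$\sum_{k\in V}\omega(k)\chi_x(k)=\pm\sqrt N\qquad\text{for all }x\in V.\tag{7}$$
Put $w_k(T)=\omega(k)\sum_x\chi_x(k)b_x(T)$. These functions are orthonormal with respect to $g$, and $w_k^2=\sum_xb_x^2$ does not depend on $k$.

### 3.3 Step 3: Time-varying coefficients

Let $Z$ and $U_x$, $x\in V_0$, be independent standard normal variables, and put $u_k=M^{-1/2}\sum_{x\in V_0}\chi_x(k)U_x$. Each $u_k$ is standard normal. The matrix $\Pi$ with entries
$$\Pi_{kk'}=\frac MNE(u_ku_{k'})=\frac1N\sum_{x\in V_0}\chi_x(k)\chi_x(k')$$
is an orthogonal projection. For distinct numbers $D_k\in(1,2)$, let $(v_k)$ be centered Gaussian with covariance $\operatorname{diag}(D_k)-\Pi$.

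One more term is needed to give each $G_k$ infinite rank. Fix a Gaussian process $R=\sum_lc_lZ_l\varphi_l$, where the $Z_l$ are independent standard normal and the $\varphi_l$ are smooth orthonormal functions supported in $(1/2,1)$. Let $c_l>0$ decrease strictly, and so fast that $\sup ER^2\le1$ and $R$ has bounded mean-square derivatives of all orders. Let the $R_k(T)$ be independent copies of $\rho'R\{(1-T)/h\}$.

Take $(v_k)$, $(R_k)$ and iid standard normal variables $e'_{jk}$ independent of each other and of $(Z,U)$. The block is $X=\sum_k\xi_k\phi_k$ and $\epsilon_j=\sum_ke_{jk}\phi_k$, where
$$\xi_k(T)=\sqrt\Lambda\Big\{\sqrt{M/N}\,\theta(T)u_k+\rho\,w_k(T)(u_k+Z)+\vartheta(T)v_k+R_k(T)\Big\},\qquad e_{jk}=\rho\sqrt{\tau\Lambda}\,e'_{jk}.\tag{8}$$

*Marginal covariance.* The four terms of $\xi_k$ have disjoint supports in $T$. With $\bar R=\int ER_k^2\,g\le1$, this gives
$$\int E\{\xi_k(T)\xi_{k'}(T)\}g(T)\,dT=\Lambda(D_k+2\rho^2+\bar R)\,1\{k=k'\}.$$
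Thus the $\phi_k$ are indeed the eigenfunctions of both $\Sigma$ and $\Xi$. For each operator, the eigenvalues are distinct and lie in $(\Lambda,6\Lambda)$.

*Covariance of the coefficients.* The operator $G_k$ is an orthogonal sum of three operators. The first comes from the first two terms of (8). In the orthonormal basis proportional to $(\theta,w_k)$, it is a positive definite $2\times2$ matrix with a nonzero off-diagonal entry, so its eigenvalues are distinct. The second has the single positive eigenvalue $\Lambda(D_k-M/N)\int\vartheta^2$. We choose $D_k$ so that this differs from the other two. The third has eigenvalues $\Lambda\rho'^2hc_l^2$. We always take $\rho'$ so small that these lie below the first three for every $k$.

Then $G_k$ has infinitely many positive eigenvalues, all simple, and
$$\psi_{kl}(1)=0\qquad\text{for }l>3.\tag{9}$$

*Derivatives.* Let $X^{(1)},\dots,X^{(4)}$ be the contributions to $X$ of the four terms in (8). By (5),
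$$X^{(1)}(s,T)=\sqrt\Lambda\,\theta(T)\sum_{x\in V_0}U_xf_x(s),\qquad X^{(2)}(s,T)=\rho\sqrt\Lambda\sum_{x,y\in V}b_x(T)f_y(s)Z_{xy},$$
where, by (7),
$$Z_{xy}=N^{-1/2}\sum_k\omega(k)\chi_{x+y}(k)(u_k+Z)=\pm Z+M^{-1/2}\sum_{z\in V_0}\pm U_z.$$
In particular, $EZ_{xy}^2=2$. The coefficient of $f_y$ in $\sum_kv_k\phi_k$ has variance at most $2$. The coefficient of $f_y$ in $\sum_kR_k\phi_k$ has the law of $R_k$, and that in $\epsilon_j$ has variance at most $\Lambda$.

It follows from (4) that the derivative $\partial_s^{\mathbf i}\partial_T^{i'}$ of each piece has $\|\cdot\|_\Omega$-norm at most $C_{\mathbf i,i'}A\,q_s^{|\mathbf i|}q_T^{i'}$, with the following values.

**Table 1.** Amplitudes and frequencies of the pieces of a block.

| Piece | Amplitude $A$ | $q_s$ | $q_T$ |
|---|---|---|---|
| $X^{(1)}$ | $a:=\Theta\sqrt{\Lambda M}$ | $M^{1/d}$ | $1/h$ |
| $X^{(2)}$ | $\rho\sqrt{\Lambda N}$ | $N^{1/d}$ | $N$ |
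| $X^{(3)}$, $\epsilon_j$ | $\sqrt{\Lambda N}$ | $N^{1/d}$ | $1$ |
| $X^{(4)}$ | $\rho'\sqrt{\Lambda N}$ | $N^{1/d}$ | $1/h$ |

### 3.4 Step 4: Predicted trajectory

At the end of the study, $\xi_k(1)=aN^{-1/2}u_k$. Condition on visit times in the event
$$\mathcal E=\{T_1\in H,\ \max_jT_j\le1-h\},$$
and put $S=\sum_jw_k(T_j)^2$. Then $S\ge1$, and $S$ does not depend on $k$.

A visit in $\mathcal A$ yields a constant multiple of $w_k(T_j)(u_k+Z)+\sqrt\tau e'_{jk}$. The other visits involve only $v_k$ and their own errors, so they do not affect the prediction of $u_k$. Gaussian regression gives
$$\widetilde\xi_k(1)=\frac a{\sqrt N}\cdot\frac{S(u_k+Z)+\sqrt\tau\sum_jw_k(T_j)e'_{jk}}{2S+\tau}.$$
By (5), the block's predicted curve therefore satisfies
$$E\{Z\,\widetilde Y(s,1)\mid\mathbf T\}=\frac{aS}{2S+\tau}f_N^*(s).$$
Since $S/(2S+\tau)\ge1/3$, the Cauchy–Schwarz inequality and (4) show that, on $\mathcal E$,
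$$\operatorname{var}\{\widetilde Y(0,1)\mid\mathbf T\}\ge\frac{a^2N}9,\qquad\operatorname{var}\{\langle\widetilde Y(\cdot,1),f_N^*\rangle\mid\mathbf T\}\ge\frac{a^2}9.\tag{10}$$
By comparison, the true value $X(0,1)$ has variance $O(a^2)$.

## 4 Theoretical properties

A mean-square continuous process $U$ on a unit cube is called *$(\alpha,B)$-smooth* if $\sup_x\|U(x)\|_\Omega\le B$ and the following holds. On each subcube of side $h$ there is a polynomial $P$ of degree at most $\lfloor\alpha\rfloor$, with square integrable random coefficients, such that $\|U(x)-P(x)\|_\Omega\le Bh^\alpha$ on that subcube. This is mean-square Hölder smoothness, taken in the sense of Zygmund at integer orders. For $\alpha<1$ it amounts to $E|U(x)-U(x')|^2\le C|x-x'|^{2\alpha}$.

Let $\alpha,\beta,B>0$ and $\kappa\ge0$. We use two assumptions.

**(B1.)** The processes $X(\cdot,T)$ and $\epsilon_1$ are $(\alpha,B)$-smooth, and $X(s,\cdot)$ is $(\beta,B)$-smooth, for all $s$ and $T$.

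**(B2.)** The density $g$ is continuous, and $c_g(1-T)^\kappa\le g(T)\le C_g(1-T)^\kappa$ for positive constants $c_g,C_g$.

Positive $\kappa$ describes a study with few late visits, like the tractography study analyzed by PS. Put
$$\gamma=\frac{2\alpha}d,\qquad\delta=\frac{2\beta}{1+\kappa},\qquad\nu=\frac{\gamma(\gamma+1)}{\gamma+1+\gamma/\delta}.$$
Then $0<\nu<\gamma$, and (2) is equivalent to $\nu>1$.

### 4.1 Convergence of the predicted trajectories

The upper bound needs no Gaussian assumption, no eigenvalue gaps, and no condition on the correlation between components.

**Theorem 1.** *Assume (B1.) and (B2.). Let $2\le p\le\infty$ and $\nu>1-2/p$. Then, for all $K\ge1$,*
$$\sup_TE\|\widetilde Y(\cdot,T)-\widetilde Y_K(\cdot,T)\|_p^2\le CK^{1-2/p-\nu},\tag{11}$$
*where $C$ depends only on $d$, $p$ and the constants in the assumptions. Moreover, for each $T$, $E\|\widetilde Y(\cdot,T)-\widetilde Y_{K,\mathbf L}(\cdot,T)\|_p^2\to0$ whenever $K\to\infty$ and $L_k\to\infty$ for every $k$. In particular, if $\nu>1$, then $\widetilde Y(\cdot,T)$ has a continuous version and the series in (3) converges in mean square at every $(s,T)$.*

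### 4.2 Lower bounds and the counterexample

A single model shows that neither the rate nor the condition in Theorem 1 can be improved.

**Theorem 2.** *Fix $d$, $\alpha$, $\beta$, $B$ and a law of the visit times satisfying (B2.). There is a regular model satisfying (B1.) with the following properties, for all $2\le p\le\infty$.*

*(i) If $\nu>1-2/p$, there is $c>0$ such that $E\|\widetilde Y(\cdot,1)-\widetilde Y_K(\cdot,1)\|_p^2\ge cK^{1-2/p-\nu}$ for all $K\ge1$.*

*(ii) If $\nu\le1-2/p$, then $\|\widetilde Y(\cdot,1)\|_p=\infty$ almost surely.*

*(iii) If $\nu\le1$, then $|\widetilde Y_K(0,1)|\to\infty$ in probability.*

*(iv) $\widetilde Y_{K,\mathbf L}(\cdot,1)=\widetilde Y_K(\cdot,1)$ whenever all $L_k\ge3$.*

*The model can be chosen with $\epsilon_j\equiv0$, or with $\operatorname{var}(e_{jk})>0$ for all $k$. If $\beta\le\alpha/d$, it can be chosen with $\operatorname{var}(e_{jk})\ge\lambda_k/6$ for all $k$.*

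Part (ii) with $p=\infty$ shows that the failure lies in the predicted curve itself. No change in the order of summation, and no change on a null set, makes that curve bounded. The last sentence of the theorem covers curves with $\alpha=\beta$. For these, the failure persists when noise accounts for a fixed fraction of every component's variance.

To pass to estimated components, we assume consistency of each fixed term. PS take this step from their Corollaries 1 and 2. We state it as an assumption so that the result does not depend on a particular smoother.

**(B3.)** At the point $(s,T)$ considered, $\widehat\zeta_{kl}\widehat\psi_{kl}(T)\widehat\phi_k(s)\xrightarrow{p}\widetilde\zeta_{kl}\psi_{kl}(T)\phi_k(s)$ as $n\to\infty$, for each fixed $k$ and $l$.

**Corollary 1.** *Assume (B2.), and let the truncation levels be deterministic functions of $n$.*

*(i) Suppose that (2) holds. For every model and point satisfying (B1.) and (B3.), there is a sequence $\bar K_n\to\infty$ such that (3) holds whenever $K$ and all $L_k$ diverge without exceeding $\bar K_n$.*

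*(ii) Suppose that (2) fails. In the model of Theorem 2, the series in (3) does not converge in probability at $(0,1)$, so the conjecture is false. If (B3.) holds at $(0,1)$, there is a sequence $\bar K_n\to\infty$ such that $|\widehat Y(0,1)|\to\infty$ in probability whenever $K\to\infty$, $K\le\bar K_n$ and $3\le L_k\le\bar K_n$.*

### 4.3 Extensions

*(i) Infinitely smooth covariances.* PS assume a smooth covariance without specifying its order, and they place no lower bound on $g$. Under their assumptions, no order of smoothness is enough.

**Theorem 3.** *Let $g$ be continuous on $[0,1]$ and positive on $[0,1)$, with $g(T)=O\{(1-T)^i\}$ for every $i$. There is a regular model with $\epsilon_j\equiv0$ in which $X$ has an infinitely differentiable covariance, $|\widetilde Y_K(0,1)|\to\infty$ in probability, and $\|\widetilde Y(\cdot,1)\|_\infty=\infty$ almost surely.*

*(ii) Joint prediction.* PS mention the alternative of stacking the $K$ coefficients and modeling them together. This converges under a weaker condition than (2).

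**Theorem 4.** *Assume (B1.), (B2.) and $\gamma\delta>1$. Then, for every $(s,T)$,*
$$\sum_{k\le K}E\{\xi_k(T)\mid\mathcal F_1\vee\dots\vee\mathcal F_K\}\phi_k(s)\longrightarrow E\{X(s,T)\mid\mathbf T,Y_1,\dots,Y_m\}$$
*in mean square.*

For $d=1$, $\kappa=0$ and $1/2<\alpha=\beta\le1/\sqrt2$, joint prediction thus converges in the model of Theorem 2, while separate prediction in the same basis diverges.

*(iii) Bounded processes.* One could keep the boundedness in (A6.), drop the Gaussian assumption, and interpret $\widetilde\zeta_{kl}$ as a best linear predictor. The conjecture remains false. Take any of the divergent examples with $\epsilon_j\equiv0$, and put $J=\sup|X|$. Under the probability measure $dP'=J^2\,dP/EJ^2$, the process $X'=(EJ^2)^{1/2}X/J$ is bounded by a constant and independent of $\mathbf T$. It is centered by symmetry, and it has the covariance that $X$ has under $P$. Its linear predictions are those of $X$ multiplied by $(EJ^2)^{1/2}/J$. Since $P'\ll P$, they diverge in probability.

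## 5 Discussion

Condition (2) is the exact smoothness requirement for separately predicted coefficients to define a pointwise prediction in every model. The results also bear on the choice of $K$ by the percentage of variance explained. Under (B1.), the unexplained variance $\sum_{k>K}\lambda_k$ is $O(K^{-\gamma})$, by Lemma A1 below. The integrated squared truncation error at the end of the study can be of the larger order $K^{-\nu}$. The gap widens as late visits become rarer.

These are worst-case statements at a given time. They are compatible with convergence in $L^2(\mathcal S)$, which always holds, and with the good numerical results that PS report. We have not determined how fast $K$ and $L_k$ may grow with $n$ in Corollary 1. That depends on the smoother used.

## Appendix

### Proof for Theorem 1

We use one consequence of smoothness. On a cube $I$ of volume $v$, the least squares polynomial fit of degree $\lfloor\alpha\rfloor$ has the form $P_IU(s)=\int_IW(s,s')U(s')\,ds'$. By rescaling, $|W|\le C/v$ on $I\times I$. The fit reproduces polynomials, so an $(\alpha,B)$-smooth process satisfies
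$$\|U(s)-P_IU(s)\|_\Omega^2\le Cv^\gamma,\qquad s\in I.\tag{12}$$

The first lemma is an interpolation inequality of a familiar kind; compare Steinwart (2019) and Takhanov (2023).

**Lemma A1.** *Under (B1.), for all $t>0$ and $K\ge1$,*
$$\sup_s\sum_{k:\lambda_k>t}\phi_k(s)^2\le Ct^{-1/(\gamma+1)},\qquad\lambda_K\le CK^{-\gamma-1}.$$

*Proof.* Since $\lambda_1\le2B^2$, it suffices to consider $t\le1$. The variables $Z_k=\lambda_k^{-1/2}\langle Y_1,\phi_k\rangle$ are orthonormal, and $E\{Y_1(s)Z_k\}=\lambda_k^{1/2}\phi_k(s)$. Let $I\subset\mathcal S$ be a cube of volume $v$ containing $s$. Bessel's inequality and (12), applied conditionally on $T_1$, give
$$\sum_k\lambda_k\{\phi_k(s)-P_I\phi_k(s)\}^2\le\|Y_1(s)-P_IY_1(s)\|_\Omega^2\le Cv^\gamma.$$
Bessel's inequality in $L^2(\mathcal S)$ gives $\sum_k\{P_I\phi_k(s)\}^2\le\int_IW(s,s')^2ds'\le C/v$. The sum in the lemma is therefore at most $C(v^\gamma/t+1/v)$. Take $v=t^{1/(\gamma+1)}$. The second claim follows by integrating the first over $s$ with $t=\lambda_K/2$. ∎

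The second lemma bounds the variance that components with small marginal eigenvalues can have at a single time.

**Lemma A2.** *Under (B1.) and (B2.), for all $t>0$,*
$$\sup_T\sum_{k:\lambda_k\le t}G_k(T,T)\le Ct^{\nu/(\gamma+1)}.$$

*Proof.* The sum is at most $B^2$, so assume $t\le1$. Fix $T$ and $y\in(0,1]$. Take an interval in $[0,1]$ of length $h=y^{1/(1+\kappa)}$ containing $T$, and let $I$ be its left half. By (B2.), $g\ge ch^\kappa$ on $I$.

Fit a polynomial of degree $\lfloor\beta\rfloor$ to $X(s,\cdot)$ by least squares on $I$, and evaluate it at $T$. The result is $\bar X(s)=\int_IW(u)X(s,u)\,du$ with $|W|\le C/h$. This rule reproduces polynomials, and $\int_IW^2/g\le C/y$. By (B1.) and the Cauchy–Schwarz inequality,
$$E\|X(\cdot,T)-\bar X\|_2^2\le Cy^\delta,\qquad E\langle\bar X,f\rangle^2\le Cy^{-1}\langle\Xi f,f\rangle\quad\text{for all }f\in L^2(\mathcal S).\tag{13}$$

Divide $\mathcal S$ into $M=q^d$ equal cubes, where $q$ is a positive integer. Let $P$ be the orthogonal projection onto piecewise polynomials of degree $\lfloor\alpha\rfloor$. It has rank at most $CM$. By (12) and (13),
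$$E\|\bar X-P\bar X\|_2^2\le C(M^{-\gamma}+y^\delta).$$

Let $Q$ project onto the closed span of $\{\phi_k:\lambda_k\le t\}$, and let $Q'$ project onto the range of $QP$. This range lies in the range of $Q$ and has dimension at most $CM$. Applying (13) to an orthonormal basis of it gives $E\|Q'\bar X\|_2^2\le CMt/y$. Also $(Q-Q')P=0$, so $\|(Q-Q')\bar X\|_2\le\|\bar X-P\bar X\|_2$. Hence
$$\sum_{k:\lambda_k\le t}G_k(T,T)=E\|QX(\cdot,T)\|_2^2\le C(Mt/y+M^{-\gamma}+y^\delta).$$
Take $M\asymp t^{-1/(\gamma+1+\gamma/\delta)}$ and $y=M^{-\gamma/\delta}$. All three terms are then $O(t^{\nu/(\gamma+1)})$. ∎

Now let $z_k$ be any random variables with $Ez_k^2\le G_k(T,T)$, and let $J\subset\{k:t/2<\lambda_k\le t\}$. For $f=\sum_{k\in J}z_k\phi_k$, Lemma A1 gives $\|f\|_\infty^2\le Ct^{-1/(\gamma+1)}\|f\|_2^2$. Since $\|f\|_p\le\|f\|_\infty^{1-2/p}\|f\|_2^{2/p}$, Lemma A2 yields
$$E\|f\|_p^2\le Ct^{(\nu-1+2/p)/(\gamma+1)}.$$
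The exponent is positive. Apply Minkowski's inequality over $t=2^{-i}\lambda_{K+1}$, $i\ge0$, and use the eigenvalue bound of Lemma A1. For every finite set $J$ of indices exceeding $K$, we obtain
$$E\Big\|\sum_{k\in J}z_k\phi_k\Big\|_p^2\le CK^{1-2/p-\nu}.\tag{14}$$

Conditional expectation is a contraction, so we may take $z_k=\widetilde\xi_k(T)$. The partial sums are then Cauchy in mean square in $L^p(\mathcal S)$, or in $C(\mathcal S)$ when $p=\infty$. Their limit is $\widetilde Y(\cdot,T)$, and (11) follows.

We may also take $z_k=\sum_{l\le L_k}\widetilde\zeta_{kl}\psi_{kl}(T)$. By the Karhunen–Loève theorem and contraction, this has second moment at most $G_k(T,T)$ and tends to $\widetilde\xi_k(T)$ in mean square as $L_k\to\infty$. For fixed $K_0$, the first $K_0$ terms of $\widetilde Y_{K,\mathbf L}$ therefore converge to $\widetilde Y_{K_0}$. The remaining terms satisfy (14) with $K_0$ in place of $K$, uniformly in $K$ and $\mathbf L$. Letting $K_0\to\infty$ completes the proof. ∎

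### Proof for Theorem 2

We add independent blocks, indexed by $r=1,2,\dots$. They have a common $\tau$ and alternate between the two layouts of Step 2. A subscript $r$ marks the quantities of block $r$.

**Lemma A3.** *Suppose that the sizes $M_1,N_1,M_2,N_2,\dots$ are all distinct, $h_r\to0$, and $\Lambda_{r+1}\le\Lambda_r/6$. Suppose also that the sums defining $X$ and $\epsilon_j$ converge uniformly in mean square, with limits that are mean-square Hölder continuous of some positive order. Then the model is regular, its components are ordered block by block, and Theorem 2(iv) holds. Moreover:*

*(a) if $2\le p\le\infty$ and $\inf_ra_r^2N_r^{1-2/p}>0$, then $\|\widetilde Y(\cdot,1)\|_p=\infty$ almost surely;*

*(b) if $\inf_ra_r^2N_r>0$, then $|\widetilde Y_K(0,1)|\to\infty$ in probability.*

*Proof.* The processes are Gaussian, so Kolmogorov's criterion provides continuous versions. Different blocks lie in orthogonal subspaces of $L^2(\mathcal S)$, and their marginal eigenvalues lie in the disjoint intervals $(\Lambda_r,6\Lambda_r)$. The eigenfunctions, coefficients and predictors of the sum are therefore those of the individual blocks. Regularity and the ordering follow from Step 3, and Theorem 2(iv) follows from (9).

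We next show that, almost surely, infinitely many of the events $\mathcal E_r$ occur. Let $I$ be a closed interval in $[0,1/2]$ or in $[1/2,1)$. For infinitely many $r$ we have $I\subset\mathcal A_r$, and then
$$\int_{I\cap H_r}g\ge\frac12\int_Ig-\frac1{N_r}.$$
Put $H_\infty=\limsup_rH_r$. The reverse Fatou lemma gives $\int_{I\cap H_\infty}g\ge\frac12\int_Ig$. By Lebesgue's differentiation theorem, $g1_{H_\infty}\ge g/2$ almost everywhere. Thus $T_1\in H_\infty$ almost surely. Since $\max_jT_j<1$ almost surely and $h_r\to0$, the claim follows.

Condition on visit times for which infinitely many $\mathcal E_r$ occur. The predicted coefficients are then centered and jointly Gaussian, and they are independent across blocks.

For (a), put $\Delta_r=\langle\widetilde Y(\cdot,1),f_{N_r}^*\rangle$, which involves only block $r$. Hölder's inequality, interpolation between $L^1$ and $L^2$, and (4) give
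$$|\langle f,f_N^*\rangle|\le\|f\|_p\,\|f_N^*\|_1^{1-2/p}\le CN^{1/p-1/2}\|f\|_p.\tag{15}$$
Hence $\|\widetilde Y(\cdot,1)\|_p\ge c\sup_rN_r^{1/2-1/p}|\Delta_r|$. The variables $N_r^{1/2-1/p}\Delta_r$ are independent and Gaussian. By (10), infinitely many of them have variance above a fixed positive constant. The supremum is therefore almost surely infinite.

For (b), independence and (10) show that $\operatorname{var}\{\widetilde Y_K(0,1)\mid\mathbf T\}$ is at least the sum of $1_{\mathcal E_r}a_r^2N_r/9$ over the blocks contained in the first $K$ components. This tends to infinity. So $P\{|\widetilde Y_K(0,1)|\le x\mid\mathbf T\}\to0$ almost surely for each $x$, and dominated convergence gives (b). ∎

*Choice of parameters.* Let $N_1$ be a large even power of $4^d$, and put $N_r=N_1^r$. Let $M_r$ be the largest odd power of $4^d$ not exceeding $N_r^{\nu/\gamma}$. Set
$$\Lambda_r=N_r^{-\gamma-1},\qquad h_r=M_r^{-\gamma/(2\beta)},\qquad\rho_r=\min(1,N_r^{\gamma/2-\beta}).$$
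Take $\rho_r'\le h_r^\beta$ as small as Step 3 requires.

For $N_1$ large enough, the $M_r$ exist and increase strictly, $h_r\le1/4$, and $m\bar g(h_r)\le c_0/4$. All sizes are then distinct, and $\Lambda_{r+1}\le\Lambda_r/16$. Also $M_r<N_r$, because $\nu<\gamma$. Furthermore,
$$P(\mathcal E_r)\ge c_0/2-m\bar g(h_r)\ge c_0/4.\tag{16}$$
By (6) and (B2.), $\Theta_r^2\asymp h_r^{-1-\kappa}=M_r^{\gamma/\delta}$. By the definition of $\nu$, $M_r^{\gamma+1+\gamma/\delta}\asymp N_r^{\gamma+1}$. Therefore
$$a_r^2=\Theta_r^2\Lambda_rM_r\asymp M_r^{-\gamma}\asymp N_r^{-\nu}.\tag{17}$$

*Smoothness.* The amplitudes in the four rows of Table 1 are $O(A_r)$, where $A_r$ is, respectively,
$$M_r^{-\gamma/2},\qquad N_r^{-\max(\gamma/2,\beta)},\qquad N_r^{-\gamma/2},\qquad(M_rN_r)^{-\gamma/2}.$$
In each row, $\sup_rA_{r+1}/A_r<1$, $q_s\le A_r^{-1/\alpha}$ and $q_T\le A_r^{-1/\beta}$. In particular, the sums over $r$ converge uniformly in mean square.

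Fix a row, a time $T$ and a cube of side $x$. On this cube, approximate the $r$th piece by its Taylor polynomial in $s$ of degree $\lfloor\alpha\rfloor$ if $A_r\ge x^\alpha$, and by zero otherwise. The total error in $\|\cdot\|_\Omega$ is at most
$$C\sum_{A_r\ge x^\alpha}A_r\big(xA_r^{-1/\alpha}\big)^{\lfloor\alpha\rfloor+1}+C\sum_{A_r<x^\alpha}A_r\le Cx^\alpha.$$
Here both sums are dominated by geometric series, since $\lfloor\alpha\rfloor+1>\alpha$. The same argument applies in $T$, with $\beta$ in place of $\alpha$. Thus (B1.) holds for some $B$, and multiplying the model by a constant gives any prescribed $B$.

For $0<\alpha_0<\min(\alpha,\beta,1)$, the $r$th piece has mean-square Hölder constant of order $\alpha_0$ at most $CA_r^{1-\alpha_0/\min(\alpha,\beta)}$, jointly in $(s,T)$. These constants are summable, so Lemma A3 applies.

*Conclusion.* Parts (ii)–(iv) follow from Lemma A3 and (17).

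For (i), let $r\ge2$ be the smallest index with $N_{r-1}\ge K$. Then $N_r\le N_1^2K$, and block $r$ contains none of the first $K$ components. Hence $\langle\widetilde Y(\cdot,1)-\widetilde Y_K(\cdot,1),f_{N_r}^*\rangle=\Delta_r$. By (15), (10), (16) and (17),
$$E\|\widetilde Y(\cdot,1)-\widetilde Y_K(\cdot,1)\|_p^2\ge cN_r^{1-2/p}E\Delta_r^2\ge c'N_r^{1-2/p-\nu}\ge c''K^{1-2/p-\nu}.$$

Taking $\tau=0$ gives $\epsilon_j\equiv0$. Taking $\tau=1$ gives $\operatorname{var}(e_{jk})=\rho_r^2\Lambda_r\ge\rho_r^2\lambda_k/6$ in block $r$, and $\rho_r=1$ when $\beta\le\alpha/d$. ∎

### Proof for Corollary 1

By (B3.) and a diagonal argument, there is a sequence $\bar K_n\to\infty$ such that
$$\sum_{k,l\le\bar K_n}\big|\widehat\zeta_{kl}\widehat\psi_{kl}(T)\widehat\phi_k(s)-\widetilde\zeta_{kl}\psi_{kl}(T)\phi_k(s)\big|\xrightarrow{p}0.$$
So $\widehat Y(s,T)-\widetilde Y_{K,\mathbf L}(s,T)\xrightarrow{p}0$ whenever $K,L_k\le\bar K_n$. Part (i) now follows from Theorem 1 with $p=\infty$. Part (ii) follows from Theorem 2(iii) and (iv). ∎

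### Proof for Theorem 3

For small $h$, let $N(h)$ be the smallest even power of $4^d$ with
$$\log N(h)\ge\big[\log(1/h)\,\log\{1/\bar g(h)\}\big]^{1/2}.$$
By assumption, $\log\{1/\bar g(h)\}/\log(1/h)\to\infty$ as $h\to0$. Hence $N(h)$ grows faster than every power of $1/h$, and $1/\bar g(h)$ grows faster than every power of $N(h)$.

Take $\tau=0$, $\rho_r=1$ and
$$M_r=4^{d(2r-1)},\qquad N_r=N(h_r),\qquad\Lambda_r=(\Theta_r^2M_rN_r)^{-1}.$$
Choose $h_r\le1/M_r$ decreasing so fast that the $N_r$ increase strictly, $N_r>1/h_r$, and $\Lambda_{r+1}\le\Lambda_r/6$. Then all sizes are distinct, $M_r<N_r$, and $a_r^2N_r=1$.

The first row of Table 1 has amplitude $N_r^{-1/2}$ and frequencies at most $1/h_r$. By (6), the other rows have amplitudes at most $\bar g(h_r)^{1/2}$, and their frequencies are at most $N_r$. Every fixed mean-square derivative of block $r$ is therefore uniformly $O(h_r)$, which is summable. So $X$ is infinitely differentiable in mean square, and its covariance is infinitely differentiable. Lemma A3 with $p=\infty$ gives the remaining claims. ∎

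### Proof for Theorem 4

Fix $T$ and put $X_K(s)=\sum_{k\le K}\xi_k(T)\phi_k(s)$. By (13), for all $f\in L^2(\mathcal S)$ and $y\in(0,1]$,
$$E\langle X(\cdot,T),f\rangle^2\le C\big(y^\delta\|f\|_2^2+y^{-1}\langle\Xi f,f\rangle\big).\tag{18}$$
Letting $y\to0$ shows that $X(\cdot,T)$ is almost surely orthogonal to the null space of $\Xi$. Hence $E\|X_K-X(\cdot,T)\|_2^2\to0$.

For $t\le1$ and $J\subset\{k:t/2<\lambda_k\le t\}$, apply (18) with $f=\sum_{k\in J}\phi_k(s)\phi_k$ and $y=t^{1/(\delta+1)}$. Lemma A1 gives
$$E\Big\{\sum_{k\in J}\xi_k(T)\phi_k(s)\Big\}^2\le Ct^{\delta/(\delta+1)-1/(\gamma+1)}.$$
The exponent is positive because $\gamma\delta>1$. Summing over dyadic $t$ shows that $X_K(s)$ converges in mean square, uniformly in $s$. The limit is mean-square continuous and equals $X(s,T)$ for almost every $s$, hence for every $s$.

Let $\mathcal G_K=\mathcal F_1\vee\dots\vee\mathcal F_K$. Each $Y_j$ has covariance $\Xi$, so it lies almost surely in the closed span of the $\phi_k$. Thus, up to null sets, the $\mathcal G_K$ increase to the $\sigma$-field $\mathcal G$ generated by $\mathbf T,Y_1,\dots,Y_m$. Finally,
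$$\big\|E\{X_K(s)\mid\mathcal G_K\}-E\{X(s,T)\mid\mathcal G\}\big\|_\Omega\le\|X_K(s)-X(s,T)\|_\Omega+\big\|E\{X(s,T)\mid\mathcal G_K\}-E\{X(s,T)\mid\mathcal G\}\big\|_\Omega.$$
The first term tends to zero by the previous paragraph, and the second by martingale convergence. ∎
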